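\documentclass{article}
\usepackage[letterpaper,margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\tr}{tr}

\title{One-pass SGD selects the rank of an overparameterized quadratic network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quadratic network that is wider than its teacher has directions it does not need. We determine what one-pass stochastic gradient descent does with them when the labels are noisy and the learning rate is constant. For teacher width $p^*$ and input dimension $N$, the weights of a sufficiently wide student collapse almost surely to rank
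\[
k^*=\min\{k\ge p^*:\ 2(k+2)(k+3)\ge(p^*+2)(N+2)\}\approx\sqrt{(p^*+2)N/2},
\]
provided that the learning rate is small and the inequality is strict at $k^*$. This integer does not depend on the width, the initialization, the learning rate, the noise level or the spectrum of the teacher. All further singular values vanish exponentially, at rates that we compute. As the learning rate tends to zero, the $k^*-p^*$ superfluous eigenvalues that survive follow an explicit Wishart law. The square-root law also holds in the high-dimensional regime, with step size $\eta/N$ and $\eta$ small but independent of $N$. The proofs treat the discrete algorithm, kept in a ball, over an infinite time horizon and include its escape from all saddles.
\end{abstract}

\section{Introduction}

We study a two-layer network with quadratic activation and $p$ hidden units. It is trained by one-pass stochastic gradient descent (SGD) on noisy labels from a teacher with $p^*\le p$ units in dimension $N$. We let training run forever at a constant learning rate and ask two questions.
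\begin{enumerate}
\item Overparameterization: how much of its surplus capacity does the student keep? Since its output is invariant under rotations of the hidden units, capacity means the rank of the weight matrix.
\item Selection: what state do the directions that it keeps settle into?
\end{enumerate}

At finite width and on $O(N)$ samples, online learning is described by ordinary differential equations for the overlaps \cite{saad,goldt}. Arnaboldi et al.\ \cite{arnaboldi} used them for $p^*=1$, and Bocchi et al.\ \cite{bocchi} for general $p^*$, to show that width does little to shorten the initial plateau. Bocchi et al.\ also analysed the minima. Besides the flat directions generated by rotations, they found $(N-p^*)(p-p^*)$ null directions of the Hessian that come from overparameterization alone. These directions are our starting point. The loss grows only quartically along them, so their fate is decided by the noise. Analyses of quadratic networks whose width grows with $N$ \cite{benarous,martin} concern the learning of the teacher and leave this question aside.

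Label noise is known to drive SGD towards flat minima \cite{blanc,lwa}. That theory moves the iterate along a manifold of minima which is nondegenerate in the normal directions. Here the minima are degenerate, and they are all equally flat. Noise is also known to lower the rank. With weight decay this is shown in \cite{galanti,wangjacot}. Without it, Chen et al.\ \cite{chen} and Ziyin et al.\ \cite{ziyin} give local criteria for the attractivity of low-rank sets. The closest work is that of Varre, Sagitova and Flammarion \cite{varre}. For a diffusion model of label-noise SGD in linear networks, they prove that a determinant of the weights tends to zero, and they trace this to a repulsion between eigenvalues. This shows that some rank is lost, but it does not say where the loss of rank stops.

In this work we answer both questions for the quadratic network. A wide student keeps neither all its directions nor, in general, only those of the teacher. It keeps about $\sqrt{(p^*+2)N/2}$ of them, and we give the exact integer (Theorem~\ref{t:rank}). We then identify the joint law of the survivors (Theorem~\ref{t:wishart}). Finally we show that the square-root law holds uniformly in the dimension, in the scaling of \cite{bocchi} (Theorem~\ref{t:high}).

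Three ideas in the proofs come from elsewhere. Lyapunov exponents of isotropic matrix products are computed from the growth of volumes, as in \cite{newman}. Survival and extinction are decided by averaged logarithmic growth rates, as in stochastic population dynamics \cite{schreiber}. We measure volumes through Gaussian sketches, as in randomized linear algebra \cite{hmt}.

\section{The model}

We write $m=p^*\ge1$ and assume $N>m$. Inputs and labels are
\[
x\sim\mathcal N(0,I_N),\qquad y=x^TA^*x+\xi,\qquad \xi\sim\mathcal N(0,\sigma^2),\quad\sigma>0,
\]
with $\xi$ independent of $x$. The teacher matrix $A^*$ is positive semidefinite of rank $m$ and trace $1$. Its nonzero eigenvalues are arbitrary, and $\lambda_*$ denotes the smallest of them.

The student has weights $W\in\R^{p\times N}$ and output $\hat y=|Wx|^2=x^TAx$, where $A=W^TW$. We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $A$. With $\Delta=A-A^*$ and $|\cdot|$ the Frobenius norm, the excess risk is
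\[
R=\E(x^T\Delta x)^2=2|\Delta|^2+(\tr\Delta)^2 .
\]

\section{Online learning}

Each step uses a fresh sample and a gradient step on $\frac14(y-\hat y)^2$ with step size $\gamma$:
\begin{equation}\label{e:sgd}
W_{t+1}=\operatorname{Proj}\Big[W_t\big(I+\gamma\,(y_t-\hat y_t)\,x_tx_t^T\big)\Big].
\end{equation}
Here $\operatorname{Proj}$ is the projection onto the ball $|W|^2\le2$. It is a safeguard against the rare large Gaussian inputs that could make an infinite run diverge. It only rescales $W$, so it has no effect on ratios of singular values. We put
\[
\eta=\gamma N .
\]
The weights of \cite{bocchi} are $\sqrt{pN}\,W$, and their learning rate is $p\eta/4$. Fixing $\eta$ is therefore the scaling with $p$ and $N$ that they adopt.

\paragraph{Initialization of the student network} We allow any $W_0$ in the ball whose rank $d$ is at least $m$. For a random initialization, $d=\min(p,N)$. The factors in \eqref{e:sgd} are almost surely invertible, so $W_t$ has rank $d$ at every finite time. Rank can be lost only in the limit $t\to\infty$.

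\section{Results}

All results are expressed through the numbers
\begin{equation}\label{e:mu}
\mu_k=\frac{(m+2)(N+2)}{k+2}+2k-m-2,\qquad m\le k\le d .
\end{equation}
They are positive and strictly convex in $k$. Let $k^*$ be their smallest minimizer and $\mu^*=\mu_{k^*}$. Since $\mu_{k+1}-\mu_k=2-\frac{(m+2)(N+2)}{(k+2)(k+3)}$,
\[
k^*=\min\Big(d,\ \min\{k\ge m:\ 2(k+2)(k+3)\ge(m+2)(N+2)\}\Big).
\]
The minimizer is unique unless $k^*<d$ and equality holds at $k^*$. In particular it is unique whenever $4$ does not divide $(m+2)(N+2)$. We write $\langle f\rangle_T=T^{-1}\sum_{t<T}f(A_t)$ for time averages.

\subsection{The selected rank}

\begin{theorem}\label{t:rank}
Suppose that the minimizer $k^*$ is unique. There are $\gamma_0,C_N>0$, depending only on $N,m,\lambda_*,\sigma$, such that for $\gamma\le\gamma_0$, every width $p$ and every initialization of rank $d$, the following hold almost surely.
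\begin{enumerate}
\item[(i)] For $k\le k^*$, we have $t^{-1}\log\lambda_k(t)\to0$ and $\liminf_T\langle\lambda_k\rangle_T>0$.
\item[(ii)] For $k^*<k\le d$, the eigenvalue $\lambda_k(t)$ tends to zero exponentially. More precisely, $4k-m-\mu^*>0$ and
\[
\limsup_{t\to\infty}\Big|t^{-1}\log\lambda_k(t)+\gamma^2\sigma^2(4k-m-\mu^*)\Big|\le C_N\gamma^{9/4}.
\]
\item[(iii)] There is a random orthogonal matrix $O$, independent of time, such that the last $p-k^*$ rows of $OW_t$ tend to zero exponentially.
\end{enumerate}
\end{theorem}

By (iii), one fixed rotation of the hidden units turns the student into a network of width $k^*$. For example, take $p^*=3$ and $N=10^4$, as in the simulations of \cite{bocchi}. Every student with $d\ge156$ ends with rank $156$, and narrower students lose nothing. Apart from the tie at $N=2m+4$, an overparameterized student falls to the rank of the teacher exactly when $N<2m+4$.

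\paragraph{The surviving directions} The $m$ largest eigenvalues fit the teacher. The next $k^*-m$ are of order $\gamma\sigma^2$ and keep fluctuating.

\begin{theorem}\label{t:wishart}
Fix $N$, $d$ and the teacher, with $k^*$ unique and $j=k^*-m\ge1$. Put
\[
\nu=\frac{(m+2)(N+2)}{4(k^*+2)}-\frac{k^*+1}{2}>0,
\]
and let $\pi$ be the probability law on $\{b_1>\dots>b_j>0\}$ with density proportional to
\[
\prod_{i}b_i^{\nu-1}e^{-b_i}\prod_{i<l}(b_i-b_l).
\]
For every bounded continuous $\varphi$ and every $\epsilon>0$ there is $\gamma_1>0$ such that, for $\gamma\le\gamma_1$ and every initialization of rank $d$, almost surely
\[
\limsup_{T\to\infty}\Big|\Big\langle\varphi\Big(\frac{\lambda_{m+1}}{\gamma\sigma^2},\dots,\frac{\lambda_{k^*}}{\gamma\sigma^2}\Big)\Big\rangle_T-\int\varphi\,d\pi\Big|\le\epsilon .
\]
\end{theorem}

The law $\pi$ is the eigenvalue law of a real $j\times j$ Wishart matrix with $2\nu+j-1$ degrees of freedom. When $k^*<d$, the same formula with $k^*+1$ in place of $k^*$ gives $\nu<0$. The selected rank is thus the largest one for which this density can be normalized.

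\paragraph{High dimension} In the two theorems above, the admissible $\eta$ depends on $N$. In the next one it does not.

\begin{theorem}\label{t:high}
Let $k^\circ=\sqrt{(m+2)N/2}$. For every $\epsilon\in(0,1)$ there are $\eta_0,c,N_0>0$, depending only on $\epsilon,m,\lambda_*,\sigma$, such that for $N\ge N_0$, $\eta\le\eta_0$ and every initialization of rank $d\ge k^\circ$, almost surely:
\begin{enumerate}
\item[(i)] $\limsup_t t^{-1}\log\lambda_k(t)\le-c\,\eta^2N^{-3/2}$ for all $k\ge(1+\epsilon)k^\circ$;
\item[(ii)] $\liminf_T\big\langle\sum_{k>(1-\epsilon)k^\circ}\lambda_k\big\rangle_T\ge c\,\eta$;
\item[(iii)] every limit point of $\big\langle\sum_{k>m}\lambda_k\big\rangle_T$ is within a factor $1\pm\epsilon$ of $(m+2)\sigma^2\eta/4$.
\end{enumerate}
\end{theorem}

The superfluous directions therefore carry a share of the squared weight norm that does not vanish as $N\to\infty$. It is spread over about $k^\circ$ directions, however wide the student is.

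\subsection{Competition between ranks}

The theorems rest on two propositions, in which $C$ depends only on $m,\lambda_*,\sigma$ and $\eta\le1/C$. The first says that SGD escapes from every saddle and spends nearly all its time near the teacher.

\begin{proposition}\label{p:conf}
Almost surely $t^{-1}\log\lambda_m(t)\to0$ and, uniformly in $t_1\le t_2$,
\[
\sum_{t_1\le t<t_2}R(A_t)^6\le C\eta^3(t_2-t_1)+o(t_2).
\]
\end{proposition}

The second gives the growth rate of $k$-dimensional volumes. We write $\D f(A)=\E[f(A_{t+1})\mid A_t=A]-f(A)$ for the drift of $f$.

\begin{proposition}\label{p:drift}
There are a bounded function $U$ and, for $m\le k\le d$, functions $H_k$ and $I_k$ with the following properties. The difference $H_k-\log(\lambda_1\cdots\lambda_k)$ is bounded. The function $I_k$ is continuous, nonnegative, and zero when $\lambda_{k+1}=0$. On matrices of rank $d$,
\begin{equation}\label{e:drift}
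\Big|\D H_k-(k+2)\big(U-\gamma^2\sigma^2\mu_k\big)-4\gamma I_k\Big|\le C\gamma^2(k+2)\mu_k\big(\eta^{1/4}+\eta^{-11/4}R^6\big).
\end{equation}
\end{proposition}

The function $U$ is a common expansion rate. It fluctuates strongly, but it is the same for all $k$. By \eqref{e:drift}, a state of rank $k$ is stationary when $U$ averages to $\gamma^2\sigma^2\mu_k$. The $k$-volume would grow without bound if the average were any larger. So the rank with the smallest $\mu_k$ sets the level of $U$, and all larger volumes shrink at that level. The two terms of
\begin{equation}\label{e:ck}
c_k:=(k+2)\mu_k=(m+2)(N-k)+2k(k+2)
\end{equation}
show where the square root comes from. The first is a cost of fitting the teacher, which is shared among the $k$ directions. The second is the It\^o cost of multiplicative noise, which grows quadratically with $k$.

\section{Discussion}

With label noise, the null directions found in \cite{bocchi} are not neutral. They compete, and the competition fixes an effective width that is a property of $p^*$ and $N$ alone. The noise level and the learning rate set only the size of the survivors and the speed of the collapse. The overlap equations cannot show this effect: it needs widths of order $\sqrt N$, and the decay time in Theorem~\ref{t:high} is of order $N^{3/2}$ samples.

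Our results have limits. We need $\eta$ to be small, and we do not know the constant in the square-root law at large $\eta$. Theorem~\ref{t:rank} excludes ties, where the outcome depends on higher-order terms. In Theorem~\ref{t:high}, survival is proved in the sense of time averages. Finally, the coefficients in \eqref{e:ck} use isotropic inputs and fresh samples. It would be interesting to know what replaces $\mu_k$ for structured or reused data.

\section{Appendix}

\subsection{Notation and elementary estimates}

Unless stated otherwise, $c$, $C$ and the constants in $O(\cdot)$ depend only on $m,\lambda_*,\sigma$, and $C_q$ depends also on $q$. The parameter $\eta\ge\gamma$ is below a small constant of the same kind. We write $\|\cdot\|_q$ for the $L^q$ norm over one sample and $\|\cdot\|_*$ for the nuclear norm. Put
\begin{gather*}
\tau=\tr\Delta,\qquad G=2\Delta+\tau I,\qquad g^2=\tr(GAG),\\
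\zeta=x^T\Delta x,\qquad r=\xi-\zeta,\qquad h=\gamma r,\qquad s=2h+h^2|x|^2 .
\end{gather*}
One step maps $A$ to $A'=e^{-\varrho}A^+$, where
\[
A^+=(I+hxx^T)A(I+hxx^T),\qquad\varrho=\log^+(\tfrac12\tr A^+).
\]
We shall often use $\E[hxx^T]=-\gamma G$ and $\|x^TYx\|_q\le C_q\|Y\|_*$. Since $\Delta$ has at most $m$ negative eigenvalues, $\|\Delta\|_*\le C\sqrt R\le C$. From $\tr A^+-\tr A=s\,x^TAx$ and Markov's inequality,
\begin{equation}\label{e:basic}
\|h\|_q+\|s\|_q+\|\varrho\|_q\le C_q\gamma,\qquad\text{and}\qquad\|\varrho\|_q\le C_q\gamma^4\ \text{ if }\tr A\le\tfrac32 .
\end{equation}

Choose coordinates $x=(u,z)\in\R^m\times\R^n$, with $n=N-m$, in which $A^*=A^*_{11}\oplus0$. When $A_{11}$ is invertible, put
\[
L=A_{11}^{-1}A_{12},\qquad B=A_{22}-A_{21}L,\qquad\text{so that}\quad A=T_L^T(A_{11}\oplus B)T_L,\quad T_L=\begin{pmatrix}I&L\\0&I\end{pmatrix}.
\]
Fix $R_0$ so small that on $\G=\{R\le R_0\}$ we have $\tr A\le\frac32$, $A_{11}\succeq\frac{\lambda_*}2I$, $\tr B\le\frac{\lambda_*}2$ and $|L|\le\frac12$. On $\G$,
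\begin{equation}\label{e:schur}
|L|+\tr B\le C\sqrt R,\qquad\lambda_{m+i}(A)=\big(1+O(\sqrt R)\big)\lambda_i(B),\qquad\lambda_i(B)\le4\lambda_{m+i}(A).
\end{equation}

\begin{lemma}\label{l:log}
Suppose that $1+X\ge(1+\phi(x)r)^2$ for a measurable $\phi$. Then $\|\log^-(1+X)\|_q\le C_q$, $\|\log(1+X)\|_q\le C_q\|X\|_{2q}$, and
\[
\big|\E\log(1+X)-\E X+\tfrac12\E X^2\big|\le C\|X\|_6^3 .
\]
\end{lemma}
\begin{proof}
Given $x$, the event $|1+\phi r|\le t\le\frac12$ confines $r$ to an interval of length $2t/|\phi|$ on which $|r|\ge1/(2|\phi|)$. The conditional density of $r$ is at most $C(1+|\zeta|)/|r|$, so the event has probability at most $Ct$. This gives the first bound. The others follow from H\"older's inequality, because $|\log(1+X)|$ and the Taylor remainder are at most $C(1+\log^-(1+X))$ times $|X|$ and $|X|^3$ respectively.
\end{proof}

\paragraph{Volumes} Let $V$ have independent rows, let $P$ be the projector onto their span, and let $V^+=V(I+hvw^T)$. Then
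\begin{equation}\label{e:vol}
\frac{\det V^+V^{+T}}{\det VV^T}=(1+h\,v^TPw)^2+h^2|Pv|^2|(I-P)w|^2 .
\end{equation}
To see this, make the rows orthonormal, split $w=Pw+(I-P)w$, and apply the matrix determinant lemma twice.

For $M=X^TX$, let $\Gamma$ be a standard Gaussian matrix with $k$ rows and let $P$ be the projector onto the row space of $\Gamma X$. Define
\[
F_k(M)=\E_\Gamma\log\det(\Gamma XX^T\Gamma^T),\qquad\cE_k(M)=\E_\Gamma\tr\big((I-P)M\big),
\]
with $F_0=0$ and $\cE_0=\tr$. Both depend only on the nonzero eigenvalues of $M$. By the Cauchy--Binet formula, $F_k(M)-\sum_{i\le k}\log\lambda_i(M)$ is bounded by a constant that depends on the dimension.

The function $\cE_k$ is homogeneous of degree one and vanishes on matrices of rank at most $k$. It is also continuous. At a matrix of rank at least $k$ this follows by dominated convergence, and at a matrix of rank $i<k$ it follows from $0\le\cE_k\le\cE_i$. We shall use once the bound of \cite[proof of Theorem 10.5]{hmt}:
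\begin{equation}\label{e:hmt}
\cE_k(M)\le\Big(1+\frac{i}{k-i-1}\Big)\sum_{l>i}\lambda_l(M),\qquad 2\le i\le k-2 .
\end{equation}

\paragraph{Martingales} Each $\log\lambda_i$ with $i\le d$ changes in one step by at most $2\big|\log|1+h|x|^2|\big|+\varrho$, which is bounded in $L^2$ by Lemma~\ref{l:log}. The functions $f=\Psi$ and $f=H_k$ below differ from linear combinations of the $\log\lambda_i$ by bounded amounts. Hence, by the strong law for martingales,
\begin{equation}\label{e:lln}
f(A_t)-\sum_{t'<t}\D f(A_{t'})=o(t)\quad\text{almost surely.}
\end{equation}

\subsection{Escape from the saddles}

\begin{lemma}\label{l:land}
For $\tr A\le2$ we have $\lambda_{\min}(A_{11})R\le Cg$ and $\tau\le g^{2/3}$.
\end{lemma}
\begin{proof}
We have $|AG|\le\sqrt2\,g$. The $(1,2)$ block of $AG-GA$ is $2A^*_{11}A_{12}$, so $|A_{12}|\le Cg$. Therefore $A_{11}G_{11}=(AG)_{11}-2A_{12}A_{21}$ has norm at most $Cg$. The first claim follows from $R=\tr(GA)-\tr(G_{11}A^*_{11})$ and $\tr(GA)\le\sqrt2\,g$.

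For the second, let $\tau>0$ and work in an eigenbasis of $A$. If $\lambda_i>A^*_{ii}$ then $G_{ii}\ge\tau$. Summing over these $i$ gives $\tau\le\sum\lambda_i\le g^2/\tau^2$.
\end{proof}

Let $K\ge1$ be a constant chosen below, and put $\delta=K\gamma$ and $D=I_m\oplus\delta I_n$. Define
\[
\Phi(A)=\log e_m\big(D^{1/2}AD^{1/2}\big),
\]
where $e_m$ is the $m$th elementary symmetric function of the eigenvalues. On $\G$ we have $\Phi\ge\log\det A_{11}\ge t_0:=m\log(\lambda_*/2)$. Let $\psi$ be smooth and concave, with slope $1$ on $(-\infty,t_0-2]$ and slope $0$ on $[t_0-1,\infty)$.

\begin{lemma}\label{l:saddle}
There are constants $K$ and $\epsilon_1>0$ such that $\D\psi(\Phi)\ge-C\gamma$ everywhere, $\D\psi(\Phi)\ge-C\gamma^4$ on $\G$, and $\D\psi(\Phi)\ge c\gamma$ on $\mathcal S=\{R>R_0,\ g\le\epsilon_1\}$.
\end{lemma}
\begin{proof}
We take $K\eta\le1$. The constants $C$ in this proof do not depend on $K$ or $\epsilon_1$.

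\emph{One step.} Factor $A=W^TW$ with $d$ rows $w_i$ such that $WDW^T=\operatorname{diag}(\ell_1,\dots,\ell_d)$, in decreasing order. The vectors $v_i=\ell_i^{-1/2}D^{1/2}w_i$ are orthonormal. Write $v_i=(v_i',v_i'')\in\R^m\times\R^n$.

Draw an $m$-subset $J$ of the rows with probability proportional to $\prod_{i\in J}\ell_i$. Put $P_J=\sum_{i\in J}v_iv_i^T$, $\pi_i=\Pr(i\in J)$ and $\bar P=\E_JP_J$. Since $e_m$ is a sum of principal minors, \eqref{e:vol} and Jensen's inequality give
\begin{gather*}
e^{\Phi(A^+)-\Phi(A)}\ge1+X:=(1+hY)^2+h^2Z,\\
Y=x^TD^{-1/2}\bar PD^{1/2}x,\qquad Z=\E_J\,|P_JD^{-1/2}x|^2\,|(I-P_J)D^{1/2}x|^2 .
\end{gather*}
The block $\bar P_{21}$ has rank at most $m$, and $\delta N\le1$. Hence $\|Y\|_q\le C_q(1+|\bar P_{21}|/\sqrt\delta)$ and $\|Z\|_q\le C_q/\delta$. So $\Phi(A')-\Phi(A)\ge\Theta:=\log(1+X)-m\varrho$, with $\|X\|_q+\|\Theta\|_q\le C_q\sqrt\gamma$.

From $w_i^TDAw_i=\ell_i|w_i|^2$ we get $\E[hY]=\gamma\sum_i\pi_it_i$, where
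\[
t_i=-\ell_i^{-1}w_i^TDGw_i=2v_i^TA^*v_i-2|w_i|^2-\tau .
\]
Let $q_J=\tr(P_J)_{22}=m-\tr(P_J)_{11}$ and $\bar q=\E_Jq_J$. The two quadratic forms in $Z$ are positive semidefinite, so they are nonnegatively correlated. Their means are at least $q_J/\delta$ and $q_J$. As $\E[r^2\mid x]\ge\sigma^2$, we obtain $\E[h^2Z]\ge\gamma^2\sigma^2\bar q^2/\delta$. Lemma~\ref{l:log} now gives
\begin{equation}\label{e:theta}
\E\Theta\ge\gamma\Big(2\sum_i\pi_it_i+\frac{\sigma^2\bar q^2-C|\bar P_{21}|^2}{K}\Big)-C\gamma^{3/2}-m\E\varrho .
\end{equation}
In particular $\E\Theta\ge-C\gamma$. Since $\psi(\Phi+\Theta)\ge\psi(\Phi)+\psi'(\Phi)\Theta-C\Theta^2$, the first claim follows. On $\G$ the function $\psi(\Phi)$ can decrease only if $\Theta<-1$, which gives the second.

\emph{Near a saddle.} Let $A\in\mathcal S$, with $\epsilon_1$ small and $\delta\le\epsilon_1$. By Lemma~\ref{l:land}, $\tau\le\epsilon_1^{2/3}$, so $\E\varrho\le C\gamma^4$. The same lemma gives
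\[
\sum_{i\ge m}\ell_i\le\lambda_{\min}(A_{11})+2\delta\le C\epsilon_1 .
\]
Hence $\Phi\le\log(C\epsilon_1)\le t_0-3$, and $\D\psi(\Phi)\ge\E\Theta-C\gamma^{3/2}$. Call $i$ \emph{large} if $\ell_i>\sqrt{\epsilon_1}$ and \emph{small} otherwise. Every $J$ contains a small index.

For large $i$ we use $|Gw_i|\le g$ and $|Dw_i|\le\sqrt{\ell_i}$ to get $|t_i|\le\epsilon_1^{3/4}$. Also $|v_i''|^2\le2\delta/\sqrt{\epsilon_1}$. For small $i$ we use $w_i^TAw_i\ge|w_i|^4$ to get
\[
|w_i|^2\big(2|w_i|^2+\tau\big)\le w_i^TGw_i+2w_i^TA^*w_i\le C\sqrt{\epsilon_1}.
\]
Together with $\tau\le\epsilon_1^{2/3}$ this yields $2|w_i|^2+\tau\le C\epsilon_1^{1/4}$. So $t_i\ge2\lambda_*|v_i'|^2-C\epsilon_1^{1/4}$.

Put $\bar y=\sum_{i\text{ small}}\pi_i|v_i'|^2$. Then $\bar y+\bar q\ge1$, and
\[
|\bar P_{21}|^2\le\Big(\sum_i\pi_i|v_i'||v_i''|\Big)^2\le C\bar y+C\delta/\sqrt{\epsilon_1}.
\]
Therefore \eqref{e:theta} becomes
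\[
\E\Theta\ge\gamma\Big(\big(4\lambda_*-C/K\big)\bar y+\sigma^2\bar q^2/K-C\epsilon_1^{1/4}-C\sqrt\gamma-C\gamma/\sqrt{\epsilon_1}\Big).
\]
Choose $K$ with $C/K\le2\lambda_*$. The first two terms in the bracket then add up to at least $\min(\lambda_*,\sigma^2/4K)$. Finally choose $\epsilon_1$, and then $\eta$, small.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:conf}]
Expanding $R$ gives
\[
R(A^+)-R(A)=4h\,x^TAGx+2h^2(x^TAx)(x^TGx)+2|A^+-A|^2+(s\,x^TAx)^2 .
\]
The first term has mean $-4\gamma g^2$ and $L^q$ norm at most $C_q\gamma\sqrt R$. The others have $L^q$ norm at most $C_q\gamma^2N=C_q\gamma\eta$. With \eqref{e:basic}, this shows that $\|R(A')-R(A)\|_q\le C_q\gamma$.

The projection decreases $R$, because $\tr(GA)\ge\tau\tr A-\frac12|A^*|^2>0$ whenever $\tr A\ge2$. By Taylor's formula,
\[
\D R^5\le-20\gamma R^4g^2+C\gamma(\eta R^4+\eta^3).
\]
Put $\Psi=R^5-\epsilon_2\psi(\Phi)$, with $\epsilon_2$ a small constant. Outside $\G$, Lemma~\ref{l:saddle} gives $\D\Psi\le-c\gamma$: the negative term comes from $\psi(\Phi)$ on $\mathcal S$, and from $R^5$ where $g>\epsilon_1$. On $\G$, Lemma~\ref{l:land} gives $g\ge cR$. By Young's inequality we obtain, everywhere,
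\begin{equation}\label{e:Psi}
\D\Psi\le-c\gamma R^6+C\gamma\eta^3 .
\end{equation}

The function $\Psi$ is bounded below, is bounded on $\G$, and has negative drift outside $\G$. Applying \eqref{e:lln} from the last visit to $\G$ before time $t$ (or from time $0$) shows that $\Psi(A_t)=o(t)$. Summing \eqref{e:Psi} then gives the bound on $\sum R^6$. Moreover $\log e_m(A_t)\ge\Phi(A_t)\ge-o(t)$, so $t^{-1}\log\lambda_m(t)\to0$.
\end{proof}

\subsection{Growth of volumes}

This section proves Proposition~\ref{p:drift} with $U=\E[s-\varrho]$. Note that $U=O(\gamma)$ and, by \eqref{e:ck}, $N+k^2\le c_k\le C(N+k^2)$. We first estimate $\D F_k$ crudely on the whole state space. We then compute precisely the drift of a corrected volume on $\G$, and join the two.

\paragraph{A global bound} By \eqref{e:vol}, $F_k(A')-F_k(A)=\E_\Gamma\log(1+s|Px|^2)-k\varrho$. Gaussian integration by parts gives
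\[
\E\big[s(|Px|^2-k)\big]=\E[Px\cdot\nabla s]=\E\big[-4(\gamma+\gamma^2r|x|^2)\,x^TP\Delta x+2\gamma^2r^2|Px|^2\big]=O(\gamma).
\]
Since $\|s|Px|^2\|_q\le C_q\gamma k$ and $\gamma k\le\eta$, Lemma~\ref{l:log} yields
\begin{equation}\label{e:global}
\D F_k=(k+2)U+O(\gamma+\gamma^2k^2),\qquad\|F_k(A')-F_k(A)\|_2\le C .
\end{equation}

\paragraph{The update of the Schur complement} Let $A\in\G$. Split the columns as $W=(W_1,W_2)$ and write $W_2=W_1L+W_\perp$. Then $W_1^TW_\perp=0$ and $B=W_\perp^TW_\perp$. Put
\begin{gather*}
\tilde u=u+Lz,\qquad\tilde z=z-L^Tu,\qquad a=u\cdot\tilde u,\\
\tilde E=I+\frac{h\,z\tilde z^T}{1+ha},\qquad\beta=\frac{h^2(z^TBz)(u^TA_{11}^{-1}u)}{(1+ha)^2}.
\end{gather*}
We claim that, with $e$ a unit vector along $W_\perp z$,
\begin{equation}\label{e:exact}
\det A_{11}^+=(1+ha)^2(1+\beta)\det A_{11},\qquad B^+=\tilde E^TW_\perp^T\Big(I-\frac{\beta}{1+\beta}ee^T\Big)W_\perp\tilde E .
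\end{equation}
Indeed, $W_1^+=W_1(I+h\tilde uu^T)+hW_\perp zu^T$. The matrix determinant lemma gives the first identity, and the Sherman--Morrison formula gives $h^2(z^TBz)\,u^T(A_{11}^+)^{-1}u=\beta/(1+\beta)$. Next,
\[
W_2^+-W_1^+L=W_\perp+h(Wx)\tilde z^T,\qquad(1+ha)Wx=W_1^+\tilde u+W_\perp z .
\]
So $W_2^+$ equals $W_\perp\tilde E$ modulo the column space of $W_1^+$. Projecting that space out, with $W_\perp^TW_1^+=hBzu^T$, gives the second identity.

\paragraph{The corrected volume} Let $j=k-m$, let $\Gamma_1$ be a standard Gaussian $k\times m$ matrix, and put
\[
\tilde F_k(A)=\log\det A_{11}+F_j(B)+\E\log\det\Gamma_1^T\Gamma_1 .
\]
From now on $P$ is the random rank-$j$ projector in $\R^n$ attached to $B$. By \eqref{e:vol}, the middle factor of $B^+$ lowers $F_j$ by at most $\log(1+\beta)$. Applying \eqref{e:vol} also to $\tilde E$, we find
\begin{gather*}
0\le\tilde F_k(A^+)-\tilde F_k(A)-\E_\Gamma\log(1+X)\le\log(1+\beta),\\
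1+X=(1+hY)^2+h^2|Pz|^2|(I-P)\tilde z|^2,\qquad Y=|u|^2+|Pz|^2+u^TL(I-P)z .
\end{gather*}
Separating the event $|ha|>\frac12$ and using Lemma~\ref{l:log} and \eqref{e:schur}, we get $\E\log(1+\beta)\le C\gamma^2(\sqrt R+\gamma)$ and $\|\log(1+\beta)\|_2\le C$.

Fix $P$. The matrix of the quadratic form $Y$ has trace $k$. Since $A_{21}L=A_{22}-B$, its inner product with $\Delta$ is $\tau-\tr((I-P)B)$. Hence, exactly,
\[
2\E[hY]=-2\gamma(k+2)\tau+4\gamma\tr\big((I-P)B\big).
\]
As $\E s=-2\gamma\tau+\gamma^2\E[r^2|x|^2]$, this gives
\begin{gather*}
\E X=(k+2)\E s+4\gamma\tr\big((I-P)B\big)+\gamma^2\big(\sigma^2\E Q+\E[\zeta^2Q]\big),\\
Q=Y^2+\big(|Pz|^2-j\big)|(I-P)\tilde z|^2+j\big(|(I-P)\tilde z|^2-|x|^2\big)-(m+2)|x|^2 .
\end{gather*}
The four terms of $Q$ have means $k(k+2)+O(R)$, $0$, $-jk+O(kR)$ and $-(m+2)N$. Thus
\[
\E Q=-(m+2)(N-k)+O(kR).
\]
All terms except the second have $L^2$ norm $O(c_k)$, so they contribute $O(Rc_k)$ to $\E[\zeta^2Q]$. In the second term, $|(I-P)\tilde z|^2$ does not depend on $Pz$. Integrating by parts in $Pz$, its contribution is
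\[
\E\big[|(I-P)\tilde z|^2\,Pz\cdot\nabla_z\zeta^2\big]=O(N\|\Delta\|_*^2)=O(NR).
\]

Finally $\|X-2hY\|_q\le C_q\gamma k\eta$ and $\|X\|_q\le C_q\gamma k$, so that
\[
\E X^2=4\gamma^2\sigma^2k(k+2)+O\big(\gamma^2k^2(\sqrt R+\eta)\big),\qquad\|X\|_6^3\le C\gamma^2k^2\eta .
\]
The projection subtracts $k\varrho$ from $\tilde F_k$. By Lemma~\ref{l:log} and \eqref{e:basic}, on $\G$,
\begin{equation}\label{e:local}
\D\tilde F_k=(k+2)U+4\gamma\cE_j(B)-\gamma^2\sigma^2c_k+O\big(\gamma^2c_k(\sqrt R+\eta)\big),
\end{equation}
and $\|\tilde F_k(A')-\tilde F_k(A)\|_2\le C$.

\paragraph{Joining the two volumes} We first show that $\Xi=\tilde F_k-F_k$ satisfies $|\Xi|\le C$ on $\G$. The matrix $T_L$ has at most $2m$ singular values different from $1$, all in $[\frac12,2]$. Therefore
\[
F_k(A)=\E\log\det\big(\Gamma_1A_{11}\Gamma_1^T+\Gamma_2B\Gamma_2^T\big)+O(1),
\]
with $\Gamma_2$ an independent Gaussian $k\times n$ matrix. Rotate $\R^k$ so that $\Gamma_1$ has only $m$ nonzero rows, forming a square matrix $\Gamma_0$. Split $\Gamma_2$ accordingly into $\Gamma_{21}$ and $\Gamma_{22}$. The determinant becomes
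\[
\det(\Gamma_{22}B\Gamma_{22}^T)\,\det(\Gamma_0A_{11}\Gamma_0^T+S),\qquad0\preceq S\preceq\Gamma_{21}B\Gamma_{21}^T .
\]
Deleting $S$ turns the expected logarithm into $\tilde F_k$. It changes it by at most $m\,\E\log\big(1+C/\lambda_{\min}(\Gamma_1^T\Gamma_1)\big)$. This quantity is finite, and is largest at $k=m$. So $|\Xi|\le C$.

Let $\chi$ be a smooth function of $R$ with values in $[0,1]$, equal to $1$ for $R\le R_0/3$ and to $0$ for $R\ge2R_0/3$. Define
\[
H_k=F_k+\chi\,\Xi,\qquad I_k=\chi\,\cE_{k-m}(B).
\]
Then
\[
\D H_k=(1-\chi)\D F_k+\chi\D\tilde F_k+\E\big[(\chi(A')-\chi(A))\,\Xi(A')\big].
\]
We bound the last term using $\|R(A')-R(A)\|_q\le C_q\gamma$. The event $A'\in\G$ contributes $O(\gamma^3+\gamma\mathbf 1_{R>R_0/4})$. The event $A'\notin\G$ contributes only if $\chi(A)>0$. In that case it has probability $O(\gamma^6)$, while $\|\Xi(A')\|_2\le C$, so it contributes $O(\gamma^3)$.

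Now combine \eqref{e:global} and \eqref{e:local}, and use $\gamma\le\gamma^2c_k/\eta$. The left side of \eqref{e:drift} is at most $C\gamma^2c_k(\sqrt R+\eta+R^6/\eta)$. Since $\sqrt R\le\eta^{1/4}+\eta^{-11/4}R^6$, this proves Proposition~\ref{p:drift}.\qed

\subsection{The long-time limit}

Fix a sample path on which Proposition~\ref{p:conf} and \eqref{e:lln} hold. For $\theta\in[0,1]$, consider
\[
f_k(\theta)=\frac{H_k(A_{\lfloor\theta T\rfloor})}{\gamma^2\sigma^2T},\qquad v(\theta)=\sum_{t<\theta T}\frac{U(A_t)}{\gamma^2\sigma^2T},\qquad J_k(\theta)=\sum_{t<\theta T}\frac{4I_k(A_t)}{\gamma\sigma^2T}.
\]
The summands and the drifts are bounded. So every sequence $T\to\infty$ has a subsequence along which these functions converge uniformly to Lipschitz functions that vanish at $0$. We keep the same names for the limits, and it suffices to prove bounds that hold for all of them.

With $\omega=C\eta^{1/4}<1$, Propositions~\ref{p:conf} and~\ref{p:drift} give the following facts.
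\begin{enumerate}
\item[(a)] $|f_k'-(k+2)(v'-\mu_k)-J_k'|\le\omega(k+2)\mu_k$ almost everywhere.
\item[(b)] $0=f_m\ge f_{m+1}\ge\dots\ge f_d$.
\item[(c)] $J_k$ is nondecreasing, $J_d=0$, and $J_k$ is locally constant on $\{f_{k+1}<0\}$.
\end{enumerate}
The last statement holds because $f_{k+1}<0$ makes $\lambda_{k+1}$ exponentially small, and $I_k$ is uniformly continuous.

\paragraph{The level of $U$} Let $\theta\in(0,1)$ be a point at which all derivatives exist and (a) holds. Let $\kappa$ be the largest $k$ with $f_k(\theta)=0$. Then $f_\kappa$ has a maximum at $\theta$, so $f_\kappa'(\theta)=0$. Also $J_\kappa'(\theta)=0$ by (c). Hence (a) gives
\begin{equation}\label{e:lower}
v'(\theta)\ge(1-\omega)\mu_\kappa\ge(1-\omega)\mu^*.
\end{equation}
Conversely, integrating (a) for $k=k^*$ and using $f_{k^*}\le0\le J_{k^*}$ gives $v(\theta)\le(1+\omega)\mu^*\theta$. So
\begin{equation}\label{e:level}
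|v(\theta)-\mu^*\theta|\le\omega\mu^*\theta\qquad\text{for all }\theta .
\end{equation}

\paragraph{Collapse} Suppose that $k>k^*$ and $(1-\omega)\mu_k>(1+\omega)\mu^*$. By convexity the same holds for all larger indices. If $J_k=0$, then (a) and \eqref{e:level} give $f_k(\theta)<0$ for all $\theta>0$, and hence $J_{k-1}=0$ by (c). By downward induction from $J_d=0$, every such $k$ satisfies $J_k=0$ and
\begin{equation}\label{e:collapse}
\big|f_k(1)+(k+2)(\mu_k-\mu^*)\big|\le\omega(k+2)(\mu_k+\mu^*).
\end{equation}

\paragraph{Survival} By (a) and \eqref{e:lower}, $f_{k^*}(1)\ge-2\omega c_{k^*}$. By (b), the same bound holds for $f_k(1)$ when $k\le k^*$. Since $k^*\le C\sqrt N$, we have $c_k\le CN$ in this range. Integrating (a) and using \eqref{e:level}, we obtain
\begin{equation}\label{e:survive}
J_k(1)=(k+2)(\mu_k-\mu^*)+O(\omega N),\qquad m\le k\le k^*.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{t:rank}]
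Take $\gamma$ so small that $(1-\omega)\mu_k>(1+\omega)\mu^*$ for all $k\ne k^*$. At almost every $\theta$ with $f_{k^*}(\theta)<0$ we have $\kappa<k^*$. There \eqref{e:lower} and (a) give $f_{k^*}'(\theta)>0$. Since $f_{k^*}(0)=0$, it follows that $f_{k^*}\equiv0$. This is the first part of (i).

If $k^*=m$, the second part of (i) follows from Proposition~\ref{p:conf}. If $k^*>m$, then \eqref{e:survive} bounds $\liminf\langle I_{k^*-1}\rangle_T$ away from zero. As $I_{k^*-1}$ is bounded and tends to zero with $\lambda_{k^*}$, the second part follows again.

The limit of $T^{-1}\log\lambda_k(T)$ is $\gamma^2\sigma^2(f_k(1)-f_{k-1}(1))$. Now (ii) follows from \eqref{e:collapse}, from $c_k-c_{k-1}=4k-m$, and from
\[
4(k^*+1)-m-\mu^*=(k^*+3)(\mu_{k^*+1}-\mu^*)>0 .
\]

For (iii), let $\Pi_t$ project onto the top $k^*$ left singular vectors of $W_t$. In operator norm,
\[
\|\Pi_{t+1}-\Pi_t\|=\|(I-\Pi_t)\Pi_{t+1}\|\le\big(1+|h_t||x_t|^2\big)\sqrt{\lambda_{k^*+1}(t)/\lambda_{k^*}(t+1)} .
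\]
The first factor is $e^{o(t)}$ by the Borel--Cantelli lemma. By (i) and (ii), $\Pi_t$ converges exponentially to some $\Pi_\infty$, and so $(I-\Pi_\infty)W_t\to0$ exponentially. Choose $O$ to map the range of $\Pi_\infty$ onto the first $k^*$ coordinates.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:high}]
Here $k^*=k^\circ+O(1)$ and $\mu^*=4k^\circ+O(1)$. For $k\le2k^\circ+1$,
\[
(k+2)(\mu_k-\mu^*)=2(k-k^\circ)^2+O(\sqrt N).
\]
For $k=\lceil(1+\epsilon)k^\circ\rceil\le d$ and $N$ large, this gives $\mu_k\ge(1+c\epsilon^2)\mu^*$. So for small $\eta$, \eqref{e:collapse} yields $f_k(1)\le-c\epsilon^2k\sqrt N$. Since $\lambda_k^k\le\lambda_1\cdots\lambda_k$, this proves (i).

By \eqref{e:survive}, for $m\le k\le k^*$ every limit point of $\langle\chi\,\cE_{k-m}(B)\rangle_T$ equals
\[
\tfrac12\gamma\sigma^2\big[(k^\circ-k)^2+O(\eta^{1/4}N+\sqrt N)\big].
\]
Take $k=\lfloor(1-\epsilon/2)k^\circ\rfloor$, and apply \eqref{e:hmt} with $i=\lfloor(1-\epsilon)k^\circ\rfloor-m$ and then \eqref{e:schur}. This proves (ii).

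For (iii) take $k=m$, so that $\cE_0(B)=\tr B$. Fix a small $R_1$. On $\{R\le R_1\}$ we have $\sum_{k>m}\lambda_k=(1+O(\sqrt{R_1}))\chi\tr B$ by \eqref{e:schur}. The remaining times have density at most $C\eta^3/R_1^6$ by Proposition~\ref{p:conf}, which is negligible compared with $\eta$.
\end{proof}

\subsection{The Wishart law}

We now prove Theorem~\ref{t:wishart}. In this section $j=k^*-m$, $\alpha=1/(m+2)$, and constants may depend on $N$.

The chain $A_t$ is Feller on a compact set. So, almost surely, every limit point $\varpi_\gamma$ of its occupation measures is invariant. By Proposition~\ref{p:conf}, Theorem~\ref{t:rank} and \eqref{e:survive}, the measure $\varpi_\gamma$ is supported on matrices of rank at most $k^*$, and
\begin{equation}\label{e:inv}
\int R^6\,d\varpi_\gamma\le C\gamma^3,\qquad\frac1{\gamma\sigma^2}\int I_{k^*-1}\,d\varpi_\gamma\to\frac{(k^*+1)(\mu_{k^*-1}-\mu^*)}4=\nu .
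\end{equation}
On $\G$ define
\[
\hat B=\frac1{\gamma\sigma^2}\Big(\frac{\det A_{11}}{\det A_{11}^*}\Big)^{-\alpha}B .
\]
The determinant factor will cancel the fast fluctuations of $\tau$. By \eqref{e:schur}, it suffices to show that along any such measures with $\gamma\to0$, the law of the top $j$ eigenvalues of $\hat B$ tends to $\pi$.

\paragraph{The limiting generator} Let $\chi(A)>0$. We may discard the event $|x|+|\xi|>\gamma^{-1/100}$, whose probability is smaller than any power of $\gamma$. On its complement no projection occurs and $A'\in\G$. By \eqref{e:exact},
\begin{gather*}
\hat B'=M^T\hat BM+O(\gamma^2\sqrt R\,|\hat B|),\\
M=(1+ha)^{-\alpha}\tilde E=I+hS+h^2S_2+O(\gamma^3),
\end{gather*}
where the remainders carry polynomial factors in $(x,\xi)$, and
\[
S=z\tilde z^T-\alpha aI,\qquad S_2=(1+\alpha)\big(\tfrac12\alpha a^2I-a\,z\tilde z^T\big).
\]
From $\E[hxx^T]=-\gamma G$ we get $\E[hz\tilde z^T]=-\gamma(2B+\tau I)$ and $\E[ha]=-\gamma((m+2)\tau-2\tr B)$. Hence, exactly,
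\[
\E[hS]=-2\gamma\big(B+\alpha(\tr B)I\big).
\]
Up to errors of order $\sqrt R$, we have $S=S_0:=zz^T-\alpha|u|^2I$ and $\E S_2=-\frac12m(1+\alpha)I$. So for smooth compactly supported $f$, Taylor's formula gives $\D f(\hat B)=\gamma^2\sigma^2\cL f(\hat B)+O(\gamma^2(\sqrt R+\gamma))$, where
\[
\cL f(B)=\frac12\frac{d^2}{dt^2}\Big|_{t=0}\E f\big((I+tS_0)B(I+tS_0)\big)-\Big\langle\nabla f(B),\,4B^2+\big(4\alpha\tr B+m(1+\alpha)\big)B\Big\rangle .
\]
Multiplying $f$ by $\chi$ adds an error $O(\gamma\mathbf 1_{R>R_0/4}+\gamma^3)$. Invariance and \eqref{e:inv} therefore give $\int\chi\,\cL f(\hat B)\,d\varpi_\gamma\to0$.

The same expansion applies to $\chi\tr\hat B$, which is at most $C/\gamma$. It gives
\[
\D(\chi\tr\hat B)\le\gamma^2\chi\big(C\tr\hat B-c(\tr\hat B)^2\big)+C\mathbf 1_{R>R_0/4}+C\gamma^3 ,
\]
and hence $\int\chi(\tr\hat B)^2d\varpi_\gamma\le C$. The laws of $\hat B$ are thus tight, with uniformly integrable trace. Any limit $\varpi$ is a probability measure on positive semidefinite matrices of rank at most $j$, with
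\begin{equation}\label{e:limit}
\int\cL f\,d\varpi=0\quad\text{for all }f\in C_c^\infty,\qquad\int\cE_{j-1}\,d\varpi=\nu .
\end{equation}

\paragraph{The part of rank $j$} The operator $\cL$ is tangent to the manifold of positive semidefinite matrices of rank $j$. It is elliptic there, because $S\mapsto SB+BS$ maps the symmetric matrices onto the tangent space and $S_0$ has a nondegenerate covariance. By elliptic regularity, the restriction of $\varpi$ to this manifold has a smooth density. In particular the nonzero eigenvalues $b_1>\dots>b_j$ are distinct almost everywhere.

Let $y_i=\log b_i$. The nonzero eigenvalues of $(I+tS_0)B(I+tS_0)$ are those of $B^{1/2}(I+tS_0)^2B^{1/2}$. By second-order perturbation theory in an eigenbasis of $B$, the coordinate $y_i$ changes by
\[
2t(S_0)_{ii}+t^2\Big[(S_0^2)_{ii}-2(S_0)_{ii}^2+4\sum_{l\le j,\ l\ne i}\frac{b_l\,(S_0)_{il}^2}{b_i-b_l}\Big]+O(t^3).
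\]
The Gaussian moments are
\[
\E(S_0)_{ii}(S_0)_{ll}=2(\delta_{il}+\alpha),\qquad\E(S_0)_{il}^2=1\ \ (i\neq l),\qquad\E(S_0^2)_{ii}=n+2-\alpha m .
\]
So on functions of $y$, the operator $\cL$ has diffusion matrix $\Sigma=8(I+\alpha\mathbf 1\mathbf 1^T)$ and drift
\[
-4b_i-4\alpha\sum_lb_l+4\sum_{l\ne i}\frac{b_i}{b_i-b_l}+N-2m-4j .
\]
The definition of $\nu$ is equivalent to $N-2m-4j=4\nu(1+\alpha j)+2\alpha j(j-1)$. Therefore
\[
\cL=\tfrac12e^{\cV}\,\nabla\cdot\big(e^{-\cV}\Sigma\nabla\big),\qquad\cV=\sum_i(b_i-\nu y_i)-\sum_{i<l}\log(b_i-b_l),
\]
and $e^{-\cV}dy$ is proportional to $\pi$.

Write the eigenvalue law of the rank-$j$ part of $\varpi$ as $\phi\,\pi$. Then $\phi\ge0$ is smooth and $\cL\phi=0$ in the open chamber $y_1>\dots>y_j$. Testing this equation against $\rho^2/(1+\phi)$, for $\rho$ compactly supported in the chamber, gives
\[
\int\rho^2|\nabla\log(1+\phi)|^2d\pi\le C\int|\nabla\rho|^2d\pi .
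\]
Let $\rho_0$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$, and take
\[
\rho=\rho_0(|y|/\Lambda)\prod_{i<j}\rho_0\big(-\Lambda^{-1}\log(y_i-y_{i+1})\big).
\]
Under $\pi$, the density of each gap $y_i-y_{i+1}$ vanishes linearly at $0$. The right side of the inequality is therefore $O(1/\Lambda)$. Letting $\Lambda\to\infty$ shows that $\phi$ is a constant, equal to the $\varpi$-mass of the matrices of rank $j$.

\paragraph{No mass on lower ranks} The function $\cE_{j-1}$ vanishes on matrices of rank below $j$. For a positive definite $j\times j$ matrix $B$, it equals $\E_w[1/(w^TB^{-1}w)]$, where $w$ is the uniformly distributed unit vector in the kernel of $\Gamma$.

The law $\pi$ is the eigenvalue law of the Wishart density proportional to $(\det B)^{\nu-1}e^{-\tr B}$. Under this density, $1/(w^TB^{-1}w)$ is a one-dimensional Schur complement and has the Gamma law of shape $\nu$ \cite[Section 3.2]{muirhead}. Thus $\int\cE_{j-1}\,d\pi=\nu$. By \eqref{e:limit}, $\phi\,\nu=\nu$, so $\phi=1$. The eigenvalue law of $\varpi$ is $\pi$, and Theorem~\ref{t:wishart} follows.\qed

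\end{document}
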